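\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BE}{\mathbf{E}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\BF}{\mathcal{F}}
\newcommand{\BC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hB}{\widehat{B}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{\mathbf{Var}}

\begin{document}

\title{Mean-Variance Portfolio Selection with Constraints on Wealth and Portfolio:\\ A Short Proof for Deterministic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Li and Xu on continuous-time mean-variance portfolio selection with nonnegative wealth and polyhedral cone constraints. As in their theorem, the market coefficients are deterministic and bounded, the volatility is non-degenerate, the constrained market price of risk is not almost everywhere zero, and the target mean is at least the riskless payoff. The two multipliers come from a scalar function whose signs at the ends of an explicit interval can be read off. The candidate portfolio is the Black--Scholes hedge of a put, and one line of inequalities shows that its terminal wealth is the unique optimum. No HJB equation, duality theorem or martingale representation is used, nor is the known solution of the problem without portfolio constraints.
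\\[12pt]
\noindent\textit{Keywords:} mean-variance portfolio selection, bankruptcy prohibition, cone constraints, state price density, put option
\end{abstract}

\section{Introduction}
\noindent
The mean-variance model of Markowitz \cite{Markowitz} has a well-developed continuous-time theory, in which restrictions on the portfolio and restrictions on the wealth have mostly been handled by different methods. Zhou and Li \cite{ZhouLi} solved the unrestricted problem by linear-quadratic control. Portfolio constraints were studied by Li, Zhou and Lim \cite{LZL} through viscosity solutions, by Jin and Zhou \cite{JinZhou} and Labb\'e and Heunis \cite{LH} through duality, and by Czichowsky and Schweizer \cite{CS} for semimartingale prices. Bielecki, Jin, Pliska and Zhou \cite{BJPZ} solved the problem with nonnegative wealth in a complete market, and Ji \cite{Ji} treated nonlinear wealth equations. Heunis \cite{Heunis} developed a duality theory for quadratic loss under a convex portfolio constraint and a floor on terminal wealth.

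Li and Xu \cite[Theorem 3]{LiXu} gave the efficient portfolio explicitly when the coefficients are deterministic, the wealth must stay nonnegative and the portfolio must lie in a polyhedral cone. (We refer throughout to the arXiv version of their paper.) Their proof has two stages. The first removes the mean constraint by convexity of the value function, sets up a Hamilton--Jacobi--Bellman (HJB) equation on a time-dependent domain, and proves a verification theorem under the hypothesis that a convex classical solution exists. The equation is then identified with that of a modified market without portfolio constraints. The second stage takes the solution for that market, including the existence of its two multipliers, from \cite{BJPZ}.

We replace both stages by a direct argument in the original market. Let $\phi$ be the terminal value of the state price density of \cite{LiXu}, $x_0$ the initial wealth and $d$ the target mean. The function
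\[
\kappa\longmapsto \BE\big[(x_0-d\phi)(1-\kappa\phi)^+\big]
\]
is nonpositive at $0$ when $d$ is at least the riskless payoff, and at $d/x_0$ it is the expectation of a square. When $\phi$ is not constant, a zero of this function gives a payoff $\xi^*=(\mu-\gamma\phi)^+$ with mean $d$ and price $x_0$. The hedge of this put lies in the cone. Every competing terminal wealth $\xi$ satisfies
\[
\BE[\xi\xi^*]\geqslant\BE[\xi(\mu-\gamma\phi)]\geqslant\mu d-\gamma x_0=\BE[(\xi^*)^2],
\]
which makes $\xi^*$ the only minimizer of the variance. Feasibility of the target and uniqueness of the multipliers come out as consequences and need no preliminary study.

Most of the ingredients are known. The formulas are those of \cite{BJPZ,LiXu}; the interpretation as a put and the reduction of the two multipliers to their ratio belong to \cite{BJPZ}. Adjusting the market price of risk so that deflated wealth is a supermartingale goes back to Xu and Shreve \cite{XuShreve} and Cvitani\'c and Karatzas \cite{CK}. He and Zhou \cite{HeZhou} use the fact that, for deterministic coefficients, decreasing functions of the resulting density can be hedged within the cone. The last display is the argument by which Hansen and Jagannathan \cite{HJ} identify a nonnegative variable of least second moment. We also recall, without having been able to recheck it, that Jin's thesis \cite{Jin} treats no-shorting together with bankruptcy prohibition by static duality. Our contribution is the two-endpoint argument for the multipliers and an arrangement of these ideas that needs no characterization of attainable payoffs and no existence theorem for a primal or dual problem. Only basic It\^o calculus is taken for granted.

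Section 2 states the problem. Section 3 proves a budget inequality, and Section 4 constructs the efficient portfolio and completes the proof. The remaining sections are not needed for the theorem: Section 5 discusses special models, Section 6 gives an example, and Section 7 concludes.

\section{Problem Formulation and Preliminaries}

\subsection{Notation}
\noindent
A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $x^+=\max\{x,0\}$. We write $N$ and $n$ for the standard normal distribution function and density. The filtered probability space $(\Omega,\BF,\BP,\{\BF_t\})$ satisfies the usual conditions and carries an $m$-dimensional $\{\BF_t\}$-Brownian motion $W$, which need not generate the filtration. For a fixed horizon $T$, the space $L^2_{\BF}$ consists of the adapted measurable processes $\varphi$ with $\BE\int_0^T|\varphi(t)|^2\dd t<\infty$. Two such processes are identified if they agree $\mathrm{d}t\otimes\mathrm{d}\BP$-almost everywhere. We often omit the time argument.

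\subsection{Problem Formulation}
\noindent
The market has a bond with interest rate $r(t)$ and $m$ stocks with excess return vector $B(t)\in\R^m$ and volatility matrix $\sigma(t)\in\R^{m\times m}$. These functions are deterministic, measurable and bounded, and for some $\delta>0$,
\begin{equation}\label{eq:nondeg}
|\sigma(t)'z|^2\geqslant\delta|z|^2,\qquad (t,z)\in[0,T]\times\R^m.
\end{equation}
A portfolio is an $\R^m$-valued process $\pi\in L^2_{\BF}$ that lists the amounts held in the stocks. Its wealth process solves
\begin{equation}\label{eq:wealth}
\mathrm{d}X=rX\dd t+\pi'(B\dd t+\sigma\dd W)
\end{equation}
with a given initial value $X(0)=x_0>0$. Since the coefficients are bounded, $X\in L^2_{\BF}$ and $X(T)$ is square integrable. Trading is restricted by the closed convex cones
\[
\BC_t=\{z\in\R^m: C(t)'z\in\R^k_+\},
\]
where $C:[0,T]\to\R^{m\times k}$ is deterministic and measurable.

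\begin{defi}
A portfolio $\pi$ with wealth process $X$ is \emph{admissible} if $\pi(t)\in\BC_t$ and $X(t)\geqslant0$ for all $t\in[0,T]$. Given $d\geqslant x_0e^{\int_0^Tr(s)\dd s}$, it is \emph{efficient} if it solves
\begin{equation}\label{eq:MV}
\begin{array}{ll}
\min & \Var(X(T)),\\[1mm]
\text{subject to} & \pi\text{ is admissible and }\BE[X(T)]=d.
\end{array}
\end{equation}
\end{defi}

\section{A Budget Inequality}
\noindent
Following \cite{LiXu}, put
\begin{equation}\label{eq:z}
\bar z(t)=\argmin_{z\in\BC_t}|\sigma(t)'z-\sigma(t)^{-1}B(t)|^2,\qquad
\hth=\sigma'\bar z,\qquad \hB=\sigma\sigma'\bar z.
\end{equation}
The minimizer exists and is unique, because \eqref{eq:nondeg} makes the objective coercive and strictly convex.

\begin{lemma}\label{lem:cone}
The functions $\bar z$ and $\hth$ are bounded and measurable. At each time $t$,
\begin{equation}\label{eq:cone}
z'B\leqslant z'\hB\quad\text{for all }z\in\BC_t,\qquad\qquad \bar z'B=\bar z'\hB=|\hth|^2.
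\end{equation}
\end{lemma}

\begin{proof}
The objective in \eqref{eq:z} has gradient $2(\hB-B)$ at $\bar z$. A small step from $\bar z$ in any direction $z\in\BC_t$, or in the direction $-\bar z$, stays in $\BC_t$. This gives \eqref{eq:cone}. Then $\delta|\bar z|^2\leqslant|\hth|^2=\bar z'B$, so $|\bar z|\leqslant|B|/\delta$.

For measurability, fix $I\subseteq\{1,\dots,k\}$ and let $z_I(t)$ minimize the same objective over the subspace $\{z:(C(t)'z)_i=0,\ i\in I\}$. This least-squares solution is measurable in $t$ by the Gram--Schmidt procedure. If $I$ is the set of constraints active at $\bar z(t)$, then $\bar z(t)$ is a local minimizer on the subspace, so it equals $z_I(t)$. Thus $\bar z(t)$ is the best of the finitely many $z_I(t)$ that lie in $\BC_t$, and is measurable.
\end{proof}

Define the state price density by
\begin{equation}\label{eq:phi}
\mathrm{d}\phi=-\phi\,(r\dd t+\hth'\dd W),\qquad\phi(0)=1,
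\end{equation}
and write
\[
\rho(t)=e^{-\int_t^Tr(s)\dd s},\qquad \Theta(t)=\int_t^T|\hth(s)|^2\dd s.
\]
The process $\phi$ is positive and belongs to $L^2_{\BF}$. The variable $\ln\phi(T)$ is Gaussian with variance $\Theta(0)$, and $\BE[\phi(T)]=\rho(0)$.

\begin{lemma}\label{lem:budget}
For every admissible portfolio, $\phi X$ is a supermartingale. In particular, $\BE[\phi(T)X(T)]\leqslant x_0$.
\end{lemma}

\begin{proof}
For any solution of \eqref{eq:wealth}, whatever its initial value, the product rule gives
\begin{equation}\label{eq:product}
\mathrm{d}(\phi X)=\phi\,\pi'(B-\hB)\dd t+\phi\,(\sigma'\pi-X\hth)'\dd W.
\end{equation}
If $\pi$ is admissible, the drift is nonpositive by \eqref{eq:cone}. So $\phi X$ is a nonnegative local supermartingale, and Fatou's lemma makes it a supermartingale.
\end{proof}

\section{Optimal Portfolio}
\noindent
We choose a terminal payoff, hedge it, and then compare it with its competitors.

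\begin{lemma}\label{lem:mult}
If $\Theta(0)>0$ and $d\geqslant x_0e^{\int_0^Tr(s)\dd s}$, there are $\mu>0$ and $\gamma\geqslant0$ such that
\begin{equation}\label{eq:sys}
\BE[(\mu-\gamma\phi(T))^+]=d,\qquad \BE[\phi(T)(\mu-\gamma\phi(T))^+]=x_0.
\end{equation}
\end{lemma}

\begin{proof}
The function $h(\kappa)=\BE[(x_0-d\,\phi(T))(1-\kappa\phi(T))^+]$ is continuous on $[0,\infty)$ by dominated convergence, and
\[
h(0)=x_0-d\,\rho(0)\leqslant0,\qquad
h(d/x_0)=x_0^{-1}\,\BE\Big[\big((x_0-d\,\phi(T))^+\big)^2\Big]\geqslant0.
\]
Hence $h(\kappa)=0$ for some $\kappa\in[0,d/x_0]$. Since $\Theta(0)>0$, the law of $\phi(T)$ charges every open subinterval of $(0,\infty)$, so $\BE[(1-\kappa\phi(T))^+]>0$. Put $\mu=d/\BE[(1-\kappa\phi(T))^+]$ and $\gamma=\kappa\mu$. The first equation holds by the choice of $\mu$, and $\mu h(\kappa)/d=0$ is then the second.
\end{proof}

The hedge uses the Black--Scholes put formula \cite{BS}; we verify the facts about it that we need. For $v,u>0$ let
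\[
d_1=\frac{\ln u+v/2}{\sqrt v},\qquad d_2=d_1-\sqrt v.
\]
For $u=0$ set $d_1=d_2=-\infty$, and for $v=0$ take the limits in $[-\infty,\infty]$ as $v\downarrow0$. For all $v,u\geqslant0$ define
\[
q(v,u)=uN(-d_1),\qquad p(v,u)=N(-d_2)-q(v,u).
\]
Thus $q$ is continuous in $v\in[0,\infty)$ for each $u$. If $G$ is standard normal, integration over $\{G<-d_2\}$ gives
\begin{equation}\label{eq:put}
p(v,u)=\BE\big[(1-ue^{\sqrt vG-v/2})^+\big],
\end{equation}
and this is immediate when $uv=0$. Hence $p$ is continuous and nonnegative, and $p(0,u)=(1-u)^+$. As $p+q\leqslant1$, both $p$ and $q$ take values in $[0,1]$. For $v,u>0$ we have $d_1^2-d_2^2=2\ln u$, that is, $n(d_2)=u\,n(d_1)$. Differentiation therefore yields
\begin{equation}\label{eq:greeks}
p_u=-N(-d_1),\qquad p_v=\frac{u\,n(d_1)}{2\sqrt v}=\tfrac12u^2p_{uu}.
\end{equation}

\begin{lemma}\label{lem:hedge}
Let $\mu>0$ and $\gamma\geqslant0$ satisfy \eqref{eq:sys}, and define
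\begin{equation}\label{eq:cand}
U=\frac{\gamma}{\mu}\,\rho\,e^{\Theta}\phi,\qquad
X^*=\mu\rho\,p(\Theta,U),\qquad
\pi^*=\mu\rho\,q(\Theta,U)\,\bar z.
\end{equation}
Then $\pi^*$ is admissible with wealth process $X^*$. Moreover, $X^*(T)=(\mu-\gamma\phi(T))^+$ and $\phi X^*$ is a martingale.
\end{lemma}

\begin{proof}
By the properties of $p$ and $q$, the processes $X^*$ and $\pi^*$ are bounded, $X^*\geqslant0$, $\pi^*(t)\in\BC_t$, and $X^*(T)$ is as stated. By \eqref{eq:phi} and \eqref{eq:cone},
\begin{equation}\label{eq:U}
\mathrm{d}U=-U(|\hth|^2\dd t+\hth'\dd W)=-U\bar z'(B\dd t+\sigma\dd W).
\end{equation}
Let $\varepsilon>0$. Since $\mathrm{d}\Theta=-|\hth|^2\dd t$ and $\mathrm{d}\langle U\rangle=U^2|\hth|^2\dd t$, It\^o's formula and \eqref{eq:greeks} give
\[
\mathrm{d}p(\Theta+\varepsilon,U)=q(\Theta+\varepsilon,U)\,\bar z'(B\dd t+\sigma\dd W).
\]
(If $\gamma>0$, then $U>0$; if $\gamma=0$, both sides vanish.) The integrands are uniformly bounded and converge pointwise as $\varepsilon\downarrow0$. By dominated convergence and the It\^o isometry, the identity also holds for $\varepsilon=0$. As $\mathrm{d}\rho=r\rho\dd t$, it follows that $(X^*,\pi^*)$ solves \eqref{eq:wealth}.

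For this pair, the drift in \eqref{eq:product} vanishes by \eqref{eq:cone}, and the stochastic integrand is bounded by a constant times $\phi$. Thus $\phi X^*$ is a martingale, and the constant $X^*(0)$ equals $\BE[\phi(T)X^*(T)]=x_0$.
\end{proof}

We can now prove the theorem of Li and Xu.

\begin{thm}\label{thm:main}
In the market of Section 2, suppose that $\int_0^T|\hth(s)|^2\dd s>0$, and let $d\geqslant x_0e^{\int_0^Tr(s)\dd s}$. Then \eqref{eq:sys} has exactly one solution with $\mu>0$ and $\gamma\geqslant0$, and problem \eqref{eq:MV} has exactly one efficient portfolio. This portfolio and its wealth process are
\begin{align}
\pi^*(t)&=\gamma(\sigma(t)\sigma(t)')^{-1}\hB(t)\,N(-d_1)\,\phi(t)\,e^{-\int_t^T[2r(s)-|\hth(s)|^2]\dd s}\notag\\
&=-(\sigma(t)\sigma(t)')^{-1}\hB(t)\Big[X^*(t)-\mu N(-d_2)e^{-\int_t^Tr(s)\dd s}\Big],\label{eq:pi}\\[1mm]
X^*(t)&=\BE\Big[\frac{\phi(T)}{\phi(t)}(\mu-\gamma\phi(T))^+\,\Big|\,\BF_t\Big]\notag\\
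&=\mu N(-d_2)e^{-\int_t^Tr(s)\dd s}-\gamma N(-d_1)\,\phi(t)\,e^{-\int_t^T[2r(s)-|\hth(s)|^2]\dd s},\label{eq:X}
\end{align}
where
\[
d_1=\frac{\ln\big(\frac{\gamma}{\mu}\phi(t)\big)+\int_t^T[-r(s)+\frac32|\hth(s)|^2]\dd s}{\sqrt{\Theta(t)}},\qquad d_2=d_1-\sqrt{\Theta(t)},
\]
with the conventions above when $\gamma=0$ or $\Theta(t)=0$. The minimal variance is $\mu d-\gamma x_0-d^2$.
\end{thm}

\begin{proof}
Take any solution $\mu>0$, $\gamma\geqslant0$ of \eqref{eq:sys}; one exists by Lemma \ref{lem:mult}. By Lemma \ref{lem:hedge}, the portfolio $\pi^*$ in \eqref{eq:cand} is admissible, and $\xi^*=X^*(T)=(\mu-\gamma\phi(T))^+$ has mean $d$. Formulas \eqref{eq:pi} and \eqref{eq:X} restate \eqref{eq:cand} and the martingale property of $\phi X^*$.

Let $\pi$ be any admissible portfolio whose terminal wealth $\xi=X(T)$ has mean $d$. Using in turn $\xi\geqslant0$, Lemma \ref{lem:budget} and \eqref{eq:sys}, we get
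\begin{equation}\label{eq:key}
\BE[\xi\xi^*]\geqslant\BE[\xi(\mu-\gamma\phi(T))]\geqslant\mu d-\gamma x_0=\BE[\xi^*(\mu-\gamma\phi(T))]=\BE[(\xi^*)^2].
\end{equation}
Therefore
\[
\BE[(\xi-\xi^*)^2]\leqslant\BE[\xi^2]-\BE[(\xi^*)^2]=\Var(\xi)-\Var(\xi^*).
\]
So $\pi^*$ is efficient, with the stated variance.

If $\pi$ is also efficient, then $\xi=\xi^*$. The continuous supermartingale $\phi X-\phi X^*$ then vanishes at $0$ and at $T$. It is thus nonnegative with nonpositive mean, so $X=X^*$. The quadratic variation $\int_0^T|\sigma'(\pi-\pi^*)|^2\dd t$ of $X-X^*$ is zero, and $\pi=\pi^*$ by \eqref{eq:nondeg}.

In particular, all solutions of \eqref{eq:sys} with $\mu>0$, $\gamma\geqslant0$ give the same $\xi^*$. Since $\phi(T)$ has a positive density on $(0,\infty)$, they give the same function $y\mapsto(\mu-\gamma y)^+$ there. Its value and slope at $0+$ determine $\mu$ and $\gamma$.
\end{proof}

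\begin{remark}
The formulas in \cite{LiXu} are written for $\gamma>0$ and divide by $\sqrt{\Theta(t)}$. Our conventions cover two boundary cases that the hypotheses allow. First, \eqref{eq:sys} shows that $\gamma=0$ exactly when $d=x_0e^{\int_0^Tr(s)\dd s}$; then $\mu=d$ and $\pi^*=0$. Second, $\Theta$ may reach zero before time $T$, as in Section \ref{sec:example}.
\end{remark}

\section{Special Models}
\noindent
We comment on the three cases singled out in \cite{LiXu}, assuming throughout that $\Theta(0)>0$ and $d\geqslant x_0e^{\int_0^Tr(s)\dd s}$.

\subsection{Nonnegative Wealth with Unrestricted Trading}
\noindent
If $C=0$, then $\hB=B$ and $\hth=\sigma^{-1}B$. Theorem \ref{thm:main} gives the efficient portfolio of \cite{BJPZ} for deterministic coefficients, which is here a consequence of the proof and not an input to it.

\subsection{Nonnegative Wealth without Short Sales}
\noindent
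If $C$ is the identity matrix, \eqref{eq:cone} says that $\lambda=\hB-B$ lies in $\R^m_+$ and $\lambda'\bar z=0$. Theorem \ref{thm:main} applies with $\hth=\sigma^{-1}(B+\lambda)$, and stock $i$ is not held at times when $\lambda_i>0$.

\subsection{Cone Constraints with Unrestricted Wealth}
\noindent
When wealth may be negative, the proof works with the positive parts removed. The no-shorting case of the next result is due to Li, Zhou and Lim \cite{LZL}.

\begin{prop}
Suppose that $\Theta(0)>0$ and $d\geqslant x_0e^{\int_0^Tr(s)\dd s}$, and drop the requirement $X\geqslant0$ from \eqref{eq:MV}. Put
\[
\gamma=\frac{d\,\rho(0)-x_0}{\Var(\phi(T))},\qquad \mu=d+\gamma\rho(0),
\]
and define $U$ as in \eqref{eq:cand}. The unique optimal portfolio is $\pi^*=\mu\rho\,U\bar z$, and its wealth process is $X^*=\mu\rho\,(1-U)$.
\end{prop}

\begin{proof}
Since $\sup_{t\leqslant T}\phi(t)$ is square integrable and $\sigma'\pi-X\hth\in L^2_{\BF}$, the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities show that the stochastic integral in \eqref{eq:product} is a martingale. So $\phi X$ is a supermartingale whenever $\pi(t)\in\BC_t$ for all $t$.

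We have $\gamma\geqslant0$, so $\pi^*(t)\in\BC_t$. By \eqref{eq:U}, the pair $(X^*,\pi^*)$ solves \eqref{eq:wealth}, and $\phi X^*$ is a martingale by \eqref{eq:cone}. The choice of $\mu$ and $\gamma$ gives $\xi^*=X^*(T)=\mu-\gamma\phi(T)$ the mean $d$ and yields $X^*(0)=\BE[\phi(T)\xi^*]=x_0$. Now \eqref{eq:key} holds with equality in its first step, and optimality and uniqueness follow as before.
\end{proof}

\section{Example}\label{sec:example}
\noindent
Let $m=2$, $T=2$, $r=0$ and $\BC_t=\R^2_+$, with
\[
\sigma=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad
B(t)=\begin{cases}(1,\tfrac12)',&t<1,\\ (-1,-1)',&t\geqslant1.\end{cases}
\]
For $t<1$ the objective in \eqref{eq:z} is $(z_1+z_2-1)^2+(z_2+\frac12)^2$. Its free minimizer $(\frac32,-\frac12)'$ involves a short sale, whereas $\bar z=\hth=(1,0)'$. For $t\geqslant1$ the objective is $(z_1+z_2+1)^2+z_2^2$, so $\bar z=0$. Thus $\Theta(t)=(1-t)^+$. For the data
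\[
x_0=\tfrac12-e^{1/2}N(-1)\approx0.238,\qquad d=N(1)-\tfrac12e^{-1/2}\approx0.538,
\]
the solution of \eqref{eq:sys} is $(\mu,\gamma)=(1,e^{-1/2})$. Before time $1$ the investor holds the amount
\[
q\big(1-t,\;e^{1/2-3t/2-W^1(t)}\big)
\]
in the first stock and nothing in the second. From time $1$ on, the whole wealth $(1-e^{-1-W^1(1)})^+$ stays in the bond. The minimal variance is $1-e^{-1/2}-d^2\approx0.104$.

\section{Conclusion}
\noindent
The theorem of Li and Xu follows from a budget inequality, the intermediate value theorem, the hedge of a put and the expansion of a square. The two constraints are compatible because a put has nonnegative value and its hedge is a nonnegative multiple of the single admissible direction $\bar z$. The second fact relies on deterministic coefficients. With random coefficients the hedge generally has further components that may leave the cone, and the argument given here does not cover that case.

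\begin{thebibliography}{99}

\bibitem{BJPZ} T. R. Bielecki, H. Jin, S. R. Pliska and X. Y. Zhou, Continuous-time mean-variance portfolio selection with bankruptcy prohibition, \textit{Math. Finance} 15 (2005), 213--244.

\bibitem{BS} F. Black and M. Scholes, The pricing of options and corporate liabilities, \textit{J. Political Economy} 81 (1973), 637--654.

\bibitem{CK} J. Cvitani\'c and I. Karatzas, Convex duality in constrained portfolio optimization, \textit{Ann. Appl. Probab.} 2 (1992), 767--818.

\bibitem{CS} C. Czichowsky and M. Schweizer, Cone-constrained continuous-time Markowitz problems, \textit{Ann. Appl. Probab.} 23 (2013), 764--810.

\bibitem{HJ} L. P. Hansen and R. Jagannathan, Implications of security market data for models of dynamic economies, \textit{J. Political Economy} 99 (1991), 225--262.

\bibitem{HeZhou} X. D. He and X. Y. Zhou, Portfolio choice via quantiles, \textit{Math. Finance} 21 (2011), 203--231.

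\bibitem{Heunis} A. J. Heunis, Quadratic minimization with portfolio and terminal wealth constraints, \textit{Ann. Finance} 11 (2015), 243--282.

\bibitem{Ji} S. Ji, Dual method for continuous-time Markowitz's problems with nonlinear wealth equations, arXiv:0806.4834 (2008).

\bibitem{Jin} H. Jin, \textit{Continuous-Time Portfolio Optimization}, Ph.D. thesis, The Chinese University of Hong Kong, 2004.

\bibitem{JinZhou} H. Jin and X. Y. Zhou, Continuous-time Markowitz's problems in an incomplete market, with no-shorting portfolios, in \textit{Stochastic Analysis and Applications}, Springer, 2007, 435--459.

\bibitem{LH} C. Labb\'e and A. J. Heunis, Convex duality in constrained mean-variance portfolio optimization, \textit{Adv. Appl. Probab.} 39 (2007), 77--104.

\bibitem{LiXu} X. Li and Z. Q. Xu, Continuous-time mean-variance portfolio selection with constraints on wealth and portfolio, arXiv:1507.06850 (2015). Journal version: Continuous-time Markowitz's model with constraints on wealth and portfolio, \textit{Oper. Res. Lett.} 44 (2016), 729--736.

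\bibitem{LZL} X. Li, X. Y. Zhou and A. E. B. Lim, Dynamic mean-variance portfolio selection with no-shorting constraints, \textit{SIAM J. Control Optim.} 40 (2002), 1540--1555.

\bibitem{Markowitz} H. Markowitz, Portfolio selection, \textit{J. Finance} 7 (1952), 77--91.

\bibitem{XuShreve} G.-L. Xu and S. E. Shreve, A duality method for optimal consumption and investment under short-selling prohibition, I and II, \textit{Ann. Appl. Probab.} 2 (1992), 87--112 and 314--328.

\bibitem{ZhouLi} X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, \textit{Appl. Math. Optim.} 42 (2000), 19--33.

\end{thebibliography}

\end{document}
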